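# The exact worst-case rate of a smoothing and regularization predictor-corrector method for strongly monotone inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Che's smoothing and regularization predictor-corrector algorithm for a system $f(x)\le 0$. If $f$ is a uniform $P$-function with a locally Lipschitz Jacobian, we prove that the iterates are bounded and that the constraint violation after $k$ iterations is $O(1/k)$. This bound cannot be improved. For every admissible choice of the parameters, we construct a strongly monotone map on $\mathbb R^4$ with a Lipschitz Jacobian, and a starting point, such that no predictor step is accepted, the violation has exact order $1/k$, and the iterates do not converge. Superlinear convergence can fail even for one affine inequality. These examples are consistent with the published superlinear convergence theorem, because no $P_0$-function satisfies its hypotheses.

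**MSC:** 90C33; 90C30; 65K05

**Keywords:** nonlinear inequalities; predictor-corrector algorithm; uniform $P$-function; worst-case rate; nonconvergence

## 1 Introduction

We are concerned with the system

$$f(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Newton methods for (1.1) are classical [2, 3]. Smoothing methods [4, 5] apply Newton's method to a smoothed and regularized form of the equation $f(x)_+=0$. Che [1] combined this approach with the predictor-corrector scheme of Huang, Han and Chen [6]. For $P_0$-functions, it is shown in [1] that the residual of the smoothed system tends to zero. Boundedness of the iterates is stated under the assumption that the solution set is nonempty and bounded. Superlinear convergence of the whole sequence is stated when, in addition, $f'$ is locally Lipschitz and the generalized Jacobians of the reformulation at an accumulation point are nonsingular.

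The boundedness and nonsingularity assumptions come from complementarity problems, and an elementary argument shows that neither can hold for (1.1) (Proposition 2.1). This leaves open how the algorithm behaves even on strongly monotone systems. For complementarity problems with uniform $P$-functions, there are smoothing methods that converge globally at a linear rate [7], so one might expect the same here.

In this paper we determine the worst-case rate for uniform $P$-functions with locally Lipschitz Jacobians. Theorem 3.1 gives bounded iterates and the bound $\|f(x^k)_+\|=O(1/k)$. Theorem 4.1, the main result, shows that for all admissible parameters this order is attained, from a suitable starting point, by a strongly monotone system in four variables. On that system the iterates circle forever near a hexagon. Thus neither linear convergence nor convergence of the whole sequence holds throughout this class.

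The cause is specific to inequalities. The smoothed residual divided by the regularization parameter acts as the center of the regularization. The algorithm keeps this quotient bounded, but does not force it to converge. Different centers select different solutions of (1.1), and small linearization errors can drive the center around a closed curve.

The construction uses two earlier ideas. Prescribing the iterates and then interpolating a function is the method of Mascarenhas [8] and of Cartis, Gould and Toint [9] in unconstrained minimization. Our $3\times3$ circulant block is of the type on which Ben Gharbia and Gilbert [10] made the undamped Newton-min method cycle. Here the cycling occurs in spite of smoothing, regularization and a monotone line search, and it attains the exact worst-case rate. We know of no earlier matching bounds for the algorithm of [1].

Section 2 collects preliminary facts. Section 3 recalls the algorithm and proves the upper bound. Section 4 contains the examples.

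We use Euclidean norms and write $\mathbf 1$ for a vector of ones and $e_i$ for a coordinate vector. Inequalities and scalar functions act on vectors componentwise. The notation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants.

## 2 Smooth reformulation and basic estimates

**Definition 2.1** A map $f$ is a *$P_0$-function* if for all $x\ne y$ some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$. It is a *uniform $P$-function* if, for some $m>0$,

$$\max_i\,(x_i-y_i)(f_i(x)-f_i(y))\ge m\|x-y\|^2\quad\text{for all }x,y.$$

It is *strongly monotone* if this holds with the sum in place of the maximum.

Each of these classes contains the next. The Jacobian $J$ of a uniform $P$-function satisfies $\max_i d_i(Jd)_i\ge m\|d\|^2$ for all $d$.

The smoothing function of [1] coincides with that of Chen and Mangasarian [11]:

$$\phi(\mu,y)=\frac12\Big(y+\mu\ln\Big(2+2\cosh\frac y\mu\Big)\Big)=\mu\,p(y/\mu),\qquad p(s)=\ln(1+e^s). \tag{2.1}$$

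For $z=(\mu,\varepsilon,x)$ with $\mu,\varepsilon>0$, put

$$\Phi(z)=\mu\,p(f(x)/\mu)+\varepsilon x,\qquad H(z)=(\mu,\varepsilon,\Phi(z)),\qquad \psi(z)=\|H(z)\|^2. \tag{2.2}$$

We use only the following properties of $p$:

$$0<p'<1,\quad p'(0)=\tfrac12,\quad 0\le p''\le p',\quad s_+\le p(s)\le s_++1,\quad p(s)\le 1/|s|\ \ (s<0). \tag{2.3}$$

**Lemma 2.1** *For all real $s$ and $y$:*

(a) $p'(s)|s|\le\max\{1,p(s)\}$;

(b) $p'(s)\le4/s^2$ *if* $s<0$;

(c) $p(s+y)-p(s)-p'(s)y$ *is nonnegative, and is at most $2p'(s)y^2$ if $|y|\le1$.*

*Proof* For $s\ge0$ we have $p'(s)s\le s\le p(s)$. For $s<0$, convexity gives $p'(s)|s|\le p(0)\le1$ and $p'(s)|s|/2\le p(s/2)\le2/|s|$. This proves (a) and (b). Finally, $p''(s+y)\le p'(s+y)\le e^{|y|}p'(s)$, so (c) follows from Taylor's formula. □

Estimates like (c) are familiar from Bach's analysis of logistic regression [12]. The next observation explains why the hypotheses of [1, Theorem 3.2] have to be replaced.

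**Proposition 2.1** *Let $f$ be a continuously differentiable $P_0$-function with $f(x^*)\le0$. Then every sphere centered at $x^*$ contains a solution of* (1.1). *Hence the solution set is unbounded. Moreover, for every locally Lipschitz extension of $H$ to a neighborhood of $z^*=(0,0,x^*)$, the generalized Jacobian $\partial H(z^*)$ contains a singular matrix.*

*Proof* Let $\mathcal B$ be an open ball centered at $x^*$. For $\varepsilon>0$, the map $f_\varepsilon(x)=f(x)+\varepsilon(x-x^*)$ is continuous and injective. By invariance of domain, the bounded set $f_\varepsilon(\mathcal B)$ is open. The ray $f(x^*)-\mathbb R_+\mathbf 1$ therefore meets $f_\varepsilon(\partial\mathcal B)$, and we obtain $x_\varepsilon\in\partial\mathcal B$ with $f_\varepsilon(x_\varepsilon)\le0$. Any accumulation point of $x_\varepsilon$ as $\varepsilon\to0$ solves (1.1).

Since $H(0,0,x)=(0,0,f(x)_+)$, the map $H$ is not injective near $z^*$. By Clarke's inverse function theorem [13], it would be injective there if all matrices in $\partial H(z^*)$ were nonsingular. □

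**Lemma 2.2**

(a) *Suppose that $\|J\|\le L$ and $\max_i d_i(Jd)_i\ge m\|d\|^2$ for all $d$, where $m>0$. Then $\|(I+DJ)^{-1}\|\le L/m$ for every nonnegative diagonal matrix $D$.*

(b) *Let $g$ be a continuously differentiable uniform $P$-function, and let $\bar\eta,R>0$. The points $u$ that satisfy $\|u+p(g(u)/\eta)\|\le R$ for some $\eta\in(0,\bar\eta]$ form a bounded set. For each $\eta>0$, the map $u\mapsto u+p(g(u)/\eta)$ is onto.*

*Proof* (a) Let $y=(I+DJ)d$ with $d\ne0$, and choose $i$ with $d_i(Jd)_i\ge m\|d\|^2$. Then $|d_i|\ge(m/L)\|d\|$ and $d_i^2\le d_iy_i$. Hence $\|d\|\le(L/m)\|y\|$.

(b) Put $s=g(u)/\eta$ and $y=u+p(s)-\mathbf 1$, so that $y$ lies in a fixed ball. By (2.3),

$$(u_i-y_i)g_i(u)=\eta(1-p(s_i))s_i\le\eta/4\quad\text{for every }i.$$

Thus $m\|u-y\|^2\le\bar\eta/4+\|u-y\|\,\|g(y)\|$, which bounds $u$. For fixed $\eta$ the map is therefore proper, and by (a) it is a local diffeomorphism. Its image is both closed and open. □

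## 3 Algorithm and convergence rate

We call the parameters $\delta,\sigma,\gamma\in(0,1)$ and $\mu_0,\varepsilon_0>0$ *admissible* if

$$\alpha:=1-\gamma(\mu_0+\varepsilon_0)>0.$$

A starting point $x^0$ is *admissible* if $z^0=(\mu_0,\varepsilon_0,x^0)$ satisfies $\gamma\|H(z^0)\|\le1$. These are the requirements of [1]. Put $e^0=(\mu_0,\varepsilon_0,0)$.

**Algorithm 3.1** [1] For $k=0,1,\dots$, perform the following steps.

*Predictor.* Set $\hat z^k=z^k$. If $\|H(z^k)\|<1$, solve

$$H(z^k)+H'(z^k)\Delta z=\gamma\|H(z^k)\|^2e^0, \tag{3.1}$$

and replace $\hat z^k$ by $z^k+\Delta z$ provided that

$$\psi(z^k+\Delta z)\le\psi(z^k)^2. \tag{3.2}$$

*Corrector.* Solve

$$H(\hat z^k)+H'(\hat z^k)\Delta z=\gamma\|H(\hat z^k)\|e^0. \tag{3.3}$$

Set $z^{k+1}=\hat z^k+\lambda_k\Delta z$, where $\lambda_k$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\psi(\hat z^k+\lambda\Delta z)\le(1-\sigma\alpha\lambda)\psi(\hat z^k). \tag{3.4}$$

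For a continuously differentiable $P_0$-function, the algorithm is well defined and $\mu_k>0$ for all $k$ [1, Lemma 3.1]. We have therefore omitted the stopping test $H=0$.

Define

$$\kappa=\varepsilon_0/\mu_0,\qquad R=1/(\gamma\mu_0),\qquad \theta_*=\gamma\|e^0\|<1-\alpha.$$

Write $f(x)=\Lambda g(\kappa x)$ with a scale $\Lambda>0$. To a point $z=(\mu,\varepsilon,x)=(t\mu_0,t\varepsilon_0,x)$ we attach the quantities

$$u=\kappa x,\quad \eta=\frac\mu\Lambda,\quad s=\frac{g(u)}\eta,\quad r=u+p(s),\quad D=\operatorname{diag}p'(s),\quad h=\|H(z)\|. \tag{3.5}$$

Then $f(x)=\mu s$, $\Phi(z)=\mu r$ and $h^2=\mu^2(1+\kappa^2+\|r\|^2)$.

**Lemma 3.1** *All points $z^k$ and $\hat z^k$ have the form $(t\mu_0,t\varepsilon_0,x)$ with $0<t\le1$ and $\theta_*t\le\gamma h\le t$. In particular,*

$$\mu\le h\le R\mu,\qquad \|r\|\le R. \tag{3.6}$$

*The right sides of* (3.1) *and* (3.3) *equal $\theta te^0$, with $\theta=\gamma h^2/t\in[\theta_*h,h]$ for the predictor and $\theta=\gamma h/t\in[\theta_*,1]$ for the corrector.*

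*Proof* We use induction. A step of length $\lambda$ with right side $\theta te^0$ multiplies both $\mu$ and $\varepsilon$ by $1-\lambda(1-\theta)\in[\theta,1]$. Mark the new values by $+$. An accepted predictor gives $t^+=\gamma h^2\ge\gamma h^+$, and a corrector gives $t^+\ge\gamma h\ge\gamma h^+$. The remaining claims follow from the formula for $h^2$. □

**Lemma 3.2** *Let $0<\theta\le1$. The equation $H(z)+H'(z)\Delta z=\theta te^0$ holds if and only if $(\Delta\mu,\Delta\varepsilon)=-(1-\theta)(\mu,\varepsilon)$ and $d=\kappa\Delta x$ satisfies*

$$d+Dv=-\theta r,\qquad v:=Jd/\eta+(1-\theta)s, \tag{3.7}$$

*with $J=g'(u)$.*

*More generally, let* (3.7) *hold for any matrix $J$. For $\lambda\in(0,1]$, put $\omega=1-\lambda(1-\theta)$, $t^+=\omega t$ and $u^+=u+\lambda d$, and define*

$$E=g(u^+)-g(u)-\lambda Jd,\qquad B=p(s^+)-p(s)-D(s^+-s)\ge0.$$

*Then $\Phi^+=\mu\omega r^+$, and*

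$$\omega(s^+-s)=\lambda v+E/\eta, \tag{3.8}$$

$$\omega r^+=(1-\lambda)r-\lambda^2(1-\theta)d+DE/\eta+\omega B. \tag{3.9}$$

*Proof* After division by $\mu$, the last block of the Newton equation reads

$$r-(1-\theta)(p(s)-Ds)-(1-\theta)u+DJd/\eta+d=0,$$

which is (3.7). Next, $\omega s^+=s+\lambda Jd/\eta+E/\eta$ gives (3.8). Finally,

$$\omega r^+=\omega r+\omega\lambda d+\omega D(s^+-s)+\omega B.$$

Substituting (3.8) and (3.7), and using $\omega-\lambda\theta=1-\lambda$, we obtain (3.9). □

**Theorem 3.1** *Let $f$ be a uniform $P$-function with a locally Lipschitz Jacobian. For all admissible parameters and every admissible starting point, $\{x^k\}$ is bounded, and*

$$\|H(z^k)\|=O(1/k),\qquad \|f(x^k)_+\|=O(1/k).$$

*Proof* Take $\Lambda=1$, so that $\eta=\mu$. Constants in this proof are independent of $k$. By (3.6) and Lemma 2.2(b), the points $z^k$ and $\hat z^k$ are bounded. Hence so is $p(s)=r-u$, and

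$$\|f(x)_+\|\le\mu\|p(s)\|\le Ch.$$

It remains to estimate $h$. Consider the corrector at $\hat z^k$. Lemma 2.1(a) gives $\|Ds\|\le C$. Writing (3.7) as

$$(I+\eta^{-1}DJ)d=-\theta r-(1-\theta)Ds,$$

we obtain $\|d\|\le C$ from Lemma 2.2(a). Consequently $\|Dv\|\le C$, $\|v\|\le C/\mu$ and $\|E\|\le C\lambda^2$.

Suppose that $\lambda/\mu$ is sufficiently small. Since $\omega\ge\theta_*$, (3.8) yields

$$\|s^+-s\|\le C\lambda/\mu\le1,\qquad \|D(s^+-s)\|\le C\lambda.$$

Thus $\|B\|\le C\lambda^2/\mu$ by Lemma 2.1(c), and (3.9) gives $\|\Phi^+-(1-\lambda)\Phi\|\le C\lambda^2$. It follows that

$$h^+\le(1-\lambda)h+\lambda\theta_*h+C\lambda^2\le(1-\alpha\lambda)h+C\lambda^2.$$

By (3.6), there is $c_1\in(0,1/\|H(z^0)\|]$ such that $h^+\le(1-\sigma\alpha\lambda)h$ whenever $\lambda\le c_1h$. Such steps satisfy (3.4), so $\lambda_k\ge\delta c_1\hat h_k$. Now (3.4) and $\hat h_k\le h_k$ imply

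$$\frac1{h_{k+1}}\ge\frac{1+\sigma\alpha\lambda_k/2}{\hat h_k}\ge\frac1{h_k}+\frac{\sigma\alpha\delta c_1}2.$$

Summing over $k$ completes the proof. □

## 4 Worst-case examples

**Theorem 4.1** *For every choice of admissible parameters, there are a strongly monotone map $f:\mathbb R^4\to\mathbb R^4$, with $f$ and $f'$ globally Lipschitz, and an admissible starting point for which Algorithm* 3.1 *behaves as follows:*

(a) *no predictor step is accepted;*

(b) $\|f(x^k)_+\|\asymp\|H(z^k)\|\asymp\lambda_k\asymp1/k$;

(c) *the sequence $\{x^k\}$ is bounded and does not converge.*

A continuous strongly monotone map is onto, so this system is strictly feasible.

In the proof, three coordinates travel around a closed curve, and the curvature of the fourth constraint rules out long steps. We construct the iterates first, allowing a small change of the Jacobian at each of them. We then realize all these changes by a single function.

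### 4.1 A closed curve of solutions

Let

$$M=\begin{pmatrix}2&0&3\\3&2&0\\0&3&2\end{pmatrix},\qquad G(X)=MX-352\cdot\mathbf 1.$$

We have $\|M\|=5$ and $y^\top My=\frac12\|y\|^2+\frac32(y_1+y_2+y_3)^2$. A dot denotes differentiation with respect to $\tau$.

**Lemma 4.1** *There are periodic maps $X,Y:\mathbb R\to\mathbb R^3$, with $X$ continuous and $Y$ smooth, and constants $a_0,\tau_*>0$, such that:*

(a) $Y\ge\mathbf 1$, $Y\ge X$, $G(X)\le0$ *and* $(Y-X)^\top G(X)=0$;

(b) $Y_i-X_i\ge a_0$ *wherever* $Y_i+\dot Y_i\ne0$;

(c) *for each interval of length $\tau_*$, some index $i$ satisfies $G_i(X)\le-6$ throughout that interval;*

(d) $X_3$ *takes the values* $11$ *and* $110$.

*Proof* The shift $\pi(y)=(y_3,y_1,y_2)$ commutes with $G$. Put $V=(44,110,11)$ and $W=(32,128,-16)$. Then

$$G(V)=(-231,0,0),\qquad G(W)=(-336,0,0).$$

Let $X$ traverse the hexagon $V,W,\pi V,\pi W,\pi^2V,\pi^2W$. Parametrize the first two edges by $X_1=44e^{-\tau}$, $0\le\tau\le\ln4$, and continue by $X(\tau+\ln4)=\pi X(\tau)$. This gives (d). On the hexagon, $G\le0$ and $G_1+G_2+G_3\le-231$, so (c) follows from uniform continuity.

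On the edge from $W$ to $\pi V=(11,44,110)$ we have $X_2=4X_1$. Hence $\dot X_2=-X_2$ on the three edges from $W$ to $\pi^2V$, where $X_2$ falls from $128$ to $11$. Set $Y_2=X_2$ there.

On the other three edges, $G_2(X)=0$ and $X_2\le128$. On leaving $\pi^2V$ we have $\dot X_2=-99<-X_2$, and on arriving at $W$ we have $\dot X_2=48>-X_2$. Therefore the exponential $Y_2$, continued slightly beyond either end of its interval, lies strictly above both $X_2$ and $1$. Blend these continuations into the constant $200$ by smooth cutoffs, leaving them unchanged near the ends.

The resulting periodic function satisfies $Y_2\ge1$, and $Y_2>X_2$ on the open remaining arc. Within a period, $Y_2+\dot Y_2$ has compact support in that arc. Defining $Y_1$ and $Y_3$ by symmetry gives (a) and (b). □

### 4.2 Construction of the iterates

Put $C_0=2+\max_\tau\big(\|X\|+\|(Y,1)\|+\|(Y+\dot Y,1)\|\big)$. Choose $a>0$, and then $\xi>0$, so that

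$$C_0a\le\min\{(1-\sigma)\alpha,\sqrt{2\kappa}\},\qquad \xi\le\min\Big\{\frac a{11},\frac{aa_0}{24},\frac{1-e^{-\alpha\tau_*}}9\Big\}. \tag{4.1}$$

Define

$$\rho(\tau)=a\,(Y(\tau),1),\qquad U=\rho+\dot\rho,\qquad c_0=\theta_*a/4.$$

Three more constants are chosen in this order: a sufficiently small $c\in(0,1)$, a sufficiently large $K\ge1/\xi$, and a sufficiently large $\Lambda\ge\mu_0/\xi^2$. Until the end of the proof of Theorem 4.1, **$C$ and the constants in $O(\cdot)$ do not depend on $c$, $K$, $\Lambda$ or the iteration.**

A bar denotes the first three coordinates of a vector. Let $Q(u)=\frac12\|u\|^2$ for $\|u\|\le5$, and $Q(u)=5\|u\|-\frac{25}2$ otherwise. This function is convex, and its gradient is Lipschitz and has norm at most $5$. Define

$$g^0(u)=\big(M\bar u-352a\mathbf 1,\ \ 26K^2(u_4+2)+KQ(u)\big). \tag{4.2}$$

Its Jacobian $J^0$ satisfies

$$y^\top J^0y\ge\tfrac12\|\bar y\|^2+26K^2y_4^2-5K|y_4|\,\|y\|\ge\tfrac14\|y\|^2. \tag{4.3}$$

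In this subsection the quantities (3.5) are computed from $g^0$. We call $(t,u,\tau)$ a *tracking state* if $0<t\le1$ and

$$\|r-\rho(\tau)\|\le\xi.$$

At such a state, $\eta\le\xi^2$, $r\ge\frac a2\mathbf 1$ and $\|r\|\le C_0a<1$. Since $\|r\|^2\le2\kappa$, the corrector value $\theta=\gamma h/t$ lies in $[\theta_*,1-\alpha]$.

**Lemma 4.2** *At every tracking state:*

(a) $\|\bar u-aX(\tau)\|\le11\xi\le a$, *and hence* $\|\bar u\|\le1$;

(b) $-3<u_4<-2$, $1<s_4<4$, $D_{44}\ge\frac12$ *and* $|p(s_4)-2-a|\le2\xi$;

(c) $\|D^{-1}U(\tau)\|\le C$, $\|Ds\|\le C$ *and* $\|s\|\le C/\eta$;

(d) *if $i\le3$ and $G_i(X(\tau))\le-6$, then $D_{ii}\le C\eta^2$.*

*Proof* (a) Put $y=\bar u-aX$ and $P=a(Y-X)$. Then $0\le P\le\mathbf 1$, and

$$y=(\bar r-aY)-(p(\bar s)-P),\qquad My=\eta\bar s-aG(X).$$

By (2.3), $(p(s_i)-P_i)s_i\ge-1$. With Lemma 4.1(a), this gives $(p(\bar s)-P)^\top My\ge-3\eta$. Thus

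$$\tfrac12\|y\|^2\le y^\top My\le5\xi\|y\|+3\xi^2,$$

and $\|y\|\le11\xi$.

(b) For fixed $\bar u$, the quantity $r_4$ increases with $u_4$. It is negative at $u_4=-3$ and exceeds $1$ at $u_4=-2$. Hence $-3<u_4<-2$ and $2<p(s_4)<4$, which gives the bounds on $s_4$ and $D_{44}$. Moreover, $Q(u)\le5$, so

$$|u_4+2|=\frac{|\eta s_4-KQ(u)|}{26K^2}\le\frac1K\le\xi.$$

The last claim follows from $p(s_4)=r_4-u_4$.

(c) If $i\le3$ and $U_i\ne0$, then $p(s_i)\ge aa_0-12\xi\ge aa_0/2$. So $D_{ii}$ is bounded away from zero. Together with (b), this proves the first estimate. The other two follow from Lemma 2.1(a), (4.2) and the bounds on $u$, $r$ and $s_4$.

(d) We have $\eta s_i\le-6a+5\|y\|\le-a$. Apply Lemma 2.1(b). □

We now define a step from a tracking state. Let $\theta=\gamma h/t$, and let $\lambda$ be the power of $\delta$ with

$$\delta c\eta<\lambda\le c\eta. \tag{4.4}$$

Put $w=\theta D^{-1}U(\tau)$, and determine $d$ and $b$ from

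$$d+Dv=-\theta r,\qquad v=\frac{J^0d}\eta+b+(1-\theta)s,\qquad b=-w+\frac{K\lambda\|\bar d\|^2}{2\eta}\,e_4. \tag{4.5}$$

The first three rows form a linear system for $\bar d$. Once it is solved, $b$ is known, and the fourth row determines $d_4$. Set

$$\omega=1-\lambda(1-\theta),\qquad \nu=\lambda\theta/\omega,\qquad (t^+,u^+,\tau^+)=(\omega t,\ u+\lambda d,\ \tau+\nu).$$

Note that $\theta_*\lambda\le\nu\le\lambda$.

**Lemma 4.3** *This step is well defined and has the following properties.*

(a) $c_0\le\|\bar d\|\le\|d\|\le C$, *and $d_i\le-c_0$ whenever $i\le3$ and $G_i(X(\tau))\le-6$.*

(b) *Put $T=\eta\,bd^\top/\|d\|^2$. Then* (3.7) *holds with $J=J^0+T$. The first three rows of $T$ have norm at most $C\eta$, and the fourth has norm at most $K\lambda\|d\|/2$.*

(c) *The new state is a tracking state, and $h^+\le(1-\sigma\alpha\lambda)h$.*

*Proof* (a) Let $\bar D$ be the leading $3\times3$ block of $D$. The first three rows of (4.5) read

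$$(I+\eta^{-1}\bar DM)\bar d=\theta\bar U-\theta\bar r-(1-\theta)\bar D\bar s.$$

By Lemmas 2.2(a) and 4.2(c), this system is uniquely solvable and $\|\bar d\|\le C$. Hence $|b_4|\le CK$. The fourth row is

$$\big(\eta/D_{44}+26K^2+Ku_4\big)d_4=-K\bar u^\top\bar d-\eta\big(b_4+(1-\theta)s_4+\theta r_4/D_{44}\big),$$

so $|d_4|\le C/K$. From (4.5) we now obtain

$$\|Dv\|\le C,\qquad \|\bar v\|\le C/\eta,\qquad |v_4|\le C. \tag{4.6}$$

If $G_i(X)\le-6$, Lemma 4.2(d) gives

$$d_i=-\theta r_i-D_{ii}v_i\le-2c_0+C\eta\le-c_0$$

for large $\Lambda$. Such an index exists by Lemma 4.1(c).

(b) We have $Td=\eta b$, which gives (3.7). The bound on the first three rows follows from $\|w\|\le C$. For large $K$,

$$0<w_4\le2\le\tfrac12K\delta cc_0^2\le\frac{K\lambda\|\bar d\|^2}{2\eta}.$$

Thus $0\le b_4\le K\lambda\|d\|^2/(2\eta)$, which bounds the fourth row.

(c) Apply Lemma 3.2 with $J=J^0+T$. Since $\|u\|<4$ and $\lambda\|d\|\le1$ for small $c$, the step stays in the region where $Q$ is quadratic. Hence

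$$\frac E\eta=\frac{K\lambda^2\|d\|^2}{2\eta}e_4-\lambda b=\lambda w+\frac{K\lambda^2d_4^2}{2\eta}e_4=\lambda w+O(c\lambda).$$

By (3.8), (4.4) and (4.6), we have $\|s^+-s\|\le Cc\le1$ and $\|D(s^+-s)\|\le C\lambda$. Lemma 2.1(c) gives $B=O(c\lambda)$. Since $(1-\lambda)/\omega=1-\nu$, equation (3.9) becomes

$$r^+=(1-\nu)r+\nu U(\tau)+O(c\nu). \tag{4.7}$$

Taylor's formula gives $\rho(\tau^+)=(1-\nu)\rho(\tau)+\nu U(\tau)+O(\nu^2)$. Therefore, for small $c$,

$$\|r^+-\rho(\tau^+)\|\le(1-\nu)\xi+Cc\nu\le\xi.$$

Also, (4.7) gives $\|r^+-r\|\le\nu(\|r\|+\|U\|+\xi)\le C_0a\lambda$. Using $\mu\le h$ and (4.1), we conclude that

$$h^+\le\omega h+\omega\mu\|r^+-r\|\le(1-\alpha\lambda+C_0a\lambda)h\le(1-\sigma\alpha\lambda)h.\qquad\square$$

Take $t_0=1$ and $\tau_0=0$. By (4.3) and Lemma 2.2(b), we can choose $u^0$ with $r^0=\rho(0)$. Repeating the step produces tracking states $(t_k,u^k,\tau_k)$, with associated $\eta_k,\lambda_k,d^k,T_k$.

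With all constants fixed, $\lambda_k\asymp t_k$ and $\alpha\le1-\theta_k\le1$. Hence $1/t_{k+1}-1/t_k\asymp1$, and

$$t_k\asymp\lambda_k\asymp\tau_{k+1}-\tau_k\asymp1/k. \tag{4.8}$$

The step lengths $\ell_k=\lambda_k\|d^k\|$ satisfy, for large $\Lambda$,

$$\delta cc_0\eta_k\le\ell_k\le C\eta_k\le\delta. \tag{4.9}$$

### 4.3 Construction of the function

**Lemma 4.4** *For large $\Lambda$, there is a map $q:\mathbb R^4\to\mathbb R^4$ with a Lipschitz Jacobian such that $\|q'\|\le\frac18$ and, for all $k$,*

$$q(u^k)=0,\qquad q'(u^k)=T_k,\qquad \|q(u)\|\le\min\{1,\|u-u^k\|\}^2\ \text{ if }\ \|u-u^k\|\ge\ell_k.$$

*Proof* We first find $\chi\in(0,1]$, independent of $\Lambda$, with

$$\|u^j-u^k\|\ge\chi\eta_j\qquad(j<k). \tag{4.10}$$

Suppose that $\tau_k-\tau_j\le\tau_*$. By Lemmas 4.1(c) and 4.3(a), one coordinate satisfies $d^l_i\le-c_0$ for all $j\le l<k$. Hence $\|u^j-u^k\|\ge c_0\lambda_j\ge\delta cc_0\eta_j$.

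Otherwise $\sum_{l=j}^{k-1}\lambda_l>\tau_*$, so $\eta_k\le e^{-\alpha\tau_*}\eta_j$. Lemma 4.2(b) gives $s_4^j>1$ and $|s_4^j-s_4^k|\le8\xi$. By (4.1),

$$g_4^0(u^j)-g_4^0(u^k)=\eta_js_4^j-\eta_ks_4^k\ge(1-e^{-\alpha\tau_*}-8\xi)\eta_j\ge\xi\eta_j.$$

Since $g_4^0$ has Lipschitz constant at most $31K^2$, (4.10) follows.

By Lemma 4.3(b), $\|T_k\|\le C_1\eta_k$ with $C_1=CK$. Put $\zeta=\min\{\chi/3,\chi^2/(4C_1)\}$. Fix a smooth function $\vartheta:\mathbb R^4\to[0,1]$ that is supported in the unit ball and equals $1$ near $0$. Define

$$q(u)=\sum_{j\ge0}\vartheta\Big(\frac{u-u^j}{\zeta\eta_j}\Big)T_j(u-u^j).$$

By (4.10), the balls with centers $u^j$ and radii $\zeta\eta_j$ are disjoint. The $j$th term and its first two derivatives are bounded by $(\chi\eta_j/2)^2$, $CC_1\eta_j$ and $CC_1/\zeta$, respectively. Thus the partial sums and their Jacobians converge uniformly, and these Jacobians have a common Lipschitz constant. The interpolation conditions hold, and $\|q'\|\le CC_1\mu_0/\Lambda\le\frac18$ for large $\Lambda$.

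Finally, let $u$ lie in the $j$th ball, with $\|u-u^k\|\ge\ell_k$. By (4.10), $\ell_k\ge\chi\eta_k$, so $j\ne k$. Therefore $\min\{1,\|u-u^k\|\}\ge\chi\eta_j/2$, which gives the last estimate. □

*Proof of Theorem 4.1* Put

$$g=g^0+q,\qquad f(x)=\Lambda g(\kappa x),\qquad z^k=(t_k\mu_0,\ t_k\varepsilon_0,\ u^k/\kappa).$$

By (4.3) and Lemma 4.4, $f$ is strongly monotone, and $f$ and $f'$ are Lipschitz. Since $q(u^k)=0$, the quantities (3.5) at $z^k$ are the same for $g$ as for $g^0$. In particular, $\gamma\|H(z^0)\|\le1-\alpha$, so the starting point is admissible.

We show that Algorithm 3.1 maps $z^k$ to $z^{k+1}$. By Lemma 4.3, $d^k$ is the corrector direction at $z^k$, and $\lambda_k$ satisfies (3.4). It remains to exclude all longer corrector steps and the predictor.

*An estimate for long steps.* Consider a predictor or corrector trial point $u^+=u^k+\lambda d$. Put

$$\ell=\lambda\|d\|,\qquad \hat\ell=\min\{1,\ell\},\qquad Z=\ell\hat\ell/\eta,$$

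and suppose that

$$\hat\ell\ge\ell_k/\delta. \tag{4.11}$$

The function $Q$ is convex, and it is quadratic on the unit ball around $u^k$. Its linearization error at $u^+$ is therefore at least $\ell\hat\ell/2$. Lemmas 4.3(b) and 4.4 give

$$E_4\ge\frac K2\ell\hat\ell-\frac K2\ell_k\ell-\hat\ell^2\ge\Big(\frac{K(1-\delta)}2-1\Big)\ell\hat\ell,\qquad |E_i|\le\hat\ell^2+C\eta\ell\quad(i\le3).$$

By (4.9) and (4.11), $\ell\le Z/(cc_0)$. Insert these bounds in (3.9), and use $B\ge0$ and $D_{44}\ge\frac12$. For large $K$ we obtain

$$
\begin{aligned}
\omega r_4^+&\ge(1-\lambda)r_4+\Big(\frac{K(1-\delta)}4-\frac Cc\Big)Z,\\
\omega r_i^+&\ge(1-\lambda)r_i-\frac CcZ\qquad(i\le3).
\end{aligned}\tag{4.12}
$$

*Longer corrector steps.* Let $d=d^k$ and $\lambda_k/\delta\le\lambda\le1$. Then (4.11) holds by (4.9), and $\lambda\le\ell/c_0\le CZ/c$. Since $r\ge\frac a2\mathbf 1$ and $\|r\|\le1$, (4.12) implies

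$$
\begin{aligned}
\frac{\psi^+-\psi}{2\mu^2}
&=\frac{(\omega^2-1)(1+\kappa^2)+\|\omega r^+\|^2-\|r\|^2}{2}\\
&\ge-\lambda(1+\kappa^2)+r^\top(\omega r^+-r)\\
&\ge\Big(\frac{aK(1-\delta)}8-\frac Cc\Big)Z.
\end{aligned}
$$

This is positive for large $K$, so (3.4) fails.

*The predictor.* Suppose that $h<1$, and let $d$ be the predictor direction. Here $\lambda=1$ and $\theta\ge\theta_*h$. We claim that $\hat\ell\ge c_0h$. This is clear if $\|d\|\ge1$.

Otherwise, choose $i\le3$ with $G_i(X(\tau_k))\le-6$. The $i$th row of $g'$ has norm at most $6$, so $|v_i|\le C/\eta$. Lemma 4.2(d) and $\eta\le h/\Lambda$ give

$$|d_i|\ge\theta r_i-C\eta\ge2c_0h-Ch/\Lambda\ge c_0h$$

for large $\Lambda$, which proves the claim.

Since $h\ge\Lambda\eta$, condition (4.11) follows from (4.9) when $\Lambda$ is large. For large $K$, (4.12) gives $\omega r_4^+\ge Z$. Hence

$$h^+\ge\Phi_4^+\ge\mu Z=\Lambda\ell\hat\ell\ge\Lambda c_0^2h^2>h^2, \tag{4.13}$$

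and (3.2) fails.

By induction, the algorithm generates $\{z^k\}$, and (a) holds. Lemma 4.2(b) gives $f_4(x^k)>\mu_k$, so (b) follows from (4.8), (3.6) and Theorem 3.1.

Finally, $\tau_k\to\infty$ with increments tending to zero. By Lemmas 4.1(d) and 4.2(a),

$$\liminf_k u_3^k\le12a,\qquad \limsup_k u_3^k\ge109a.$$

The iterates are bounded by Lemma 4.2, so (c) holds. □

**Remark 4.1** Theorems 3.1 and 4.1 also hold for the Chen–Harker–Kanzow–Smale function $p(s)=\frac12(s+\sqrt{s^2+4})$, which satisfies (2.3). Both remain true if the predictor is deleted. By (4.13), Theorem 4.1 also remains true if the right side of (3.2) is multiplied by any fixed constant, since $\Lambda$ can be increased.

The map in Theorem 4.1 is fitted to one starting point. The last example shows that the loss of superlinear convergence needs neither nonlinearity nor a special start.

**Example 4.1** Fix admissible parameters, and let $n=1$ and

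$$f(x)=m(\kappa x+R+3),\qquad m=\frac1{R(10R+12)}.$$

From every admissible starting point, all sufficiently late predictor steps are rejected, and $f(x^k)\ge\mu_k\ge\theta_*\mu_{k-1}$ for all large $k$. Thus the convergence is at best linear.

*Proof* Take $\Lambda=1$. By Theorem 3.1, eventually $\mu\le m$ and $h\le\frac12$. Here $r=p(s)+\mu s/m-R-3$. The bound $|r|\le R$ and (2.3) therefore force

$$1\le s\le2R+3. \tag{4.14}$$

For the predictor, Lemma 3.1 gives $\theta\le\frac12$ and $\mu/\theta=\mu_0t^2/(\gamma h^2)\ge1/R$. Eliminating $d$ from (3.7), and using (3.8) with $\omega=\theta$ and $E=0$, we find

$$\Big(p'(s)+\frac\mu m\Big)(s^+-s)=\frac{(1-\theta)\mu s}{\theta m}-r\ge\frac1{2Rm}-R=4R+6.$$

The coefficient on the left is at most $2$, so $s^+\ge2R+4$. An accepted predictor point would satisfy (4.14), so the predictor is rejected. The corrector multiplies $\mu$ by at least $\theta_*$, and $f(x)=\mu s\ge\mu$. □

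## 5 Conclusion

For uniform $P$-functions with locally Lipschitz Jacobians, Algorithm 3.1 reduces the constraint violation below a tolerance $\epsilon$ in $O(1/\epsilon)$ iterations. For every admissible choice of parameters, this order is attained by a strongly monotone system in four variables on which the iterates do not converge.

The lower bound concerns this algorithm and the variants in Remark 4.1, not all methods for (1.1). We have not determined the worst case for analytic maps, or for predictor tests with an exponent below two.

## References

1. Che, H: A smoothing and regularization predictor-corrector method for nonlinear inequalities. J. Inequal. Appl. (2012)
2. Daniel, JW: Newton's method for nonlinear inequalities. Numer. Math. **21**, 381-387 (1973)
3. Mayne, DQ, Polak, E, Heunis, AJ: Solving nonlinear inequalities in a finite number of iterations. J. Optim. Theory Appl. **33**, 207-221 (1981)
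4. Huang, ZH, Zhang, Y, Wu, W: A smoothing-type algorithm for solving system of inequalities. J. Comput. Appl. Math. **220**, 355-363 (2008)
5. Zhu, JG, Liu, HW, Li, XL: A regularized smoothing-type algorithm for solving a system of inequalities with a $P_0$-function. J. Comput. Appl. Math. **233**, 2611-2619 (2010)
6. Huang, ZH, Han, J, Chen, Z: Predictor-corrector smoothing Newton method, based on a new smoothing function, for solving the nonlinear complementarity problem with a $P_0$ function. J. Optim. Theory Appl. **117**, 39-68 (2003)
7. Xu, S: The global linear convergence of an infeasible non-interior path-following algorithm for complementarity problems with uniform $P$-functions. Math. Program. **87**, 501-517 (2000)
8. Mascarenhas, WF: On the divergence of line search methods. Comput. Appl. Math. **26**, 129-169 (2007)
9. Cartis, C, Gould, NIM, Toint, PhL: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833-2852 (2010)
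10. Ben Gharbia, I, Gilbert, JCh: Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a $P$-matrix. Math. Program. **134**, 349-364 (2012)
11. Chen, C, Mangasarian, OL: Smoothing methods for convex inequalities and linear complementarity problems. Math. Program. **71**, 51-69 (1995)
12. Bach, F: Self-concordant analysis for logistic regression. Electron. J. Stat. **4**, 384-414 (2010)
13. Clarke, FH: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
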